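# When Are Two Replicates Enough to Estimate the Epidemic Branching Factor?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Without covariates or a network model, existing corrections of the epidemic branching factor for unknown edge error rates require three replicates of the contact network. We ask on which networks two are enough. We assume independent, nondegenerate errors with constant rates, comparable numbers of true, missed and spurious edges, and a mean degree bounded below. In this setting, a confidence interval that is valid for every true network can shrink on a given class of networks if and only if two replicates distinguish that class from an Erdős–Rényi graph. A test with both error probabilities at most $e^{-L}$ yields an interval of relative length $O(L^{-1/2})$, plus a vanishing term for degree fluctuations. We prove a converse of the same order at fixed density and error rates, in which the test sees slightly less noise. We also give a closed-form estimator that is consistent when the leading bias of the observed branching factor stays away from zero. Applications include a sharp threshold in the sparse two-block model and, under the planted clique conjecture, a computational gap.

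Keywords: Branching factor; Noisy network; Honest confidence interval; Erdős–Rényi graph.

## 1 Introduction

The branching factor $\kappa$ of a contact network is the ratio of the second moment of its degrees to the first. For epidemics on configuration models, the basic reproduction number is proportional to $\kappa-1$, and the percolation and immunization thresholds are functions of $\kappa$ (Pastor-Satorras et al., 2015). Recorded networks, however, miss some contacts and invent others. Using the noise model of Balachandran et al. (2017), Li, Sussman and Kolaczyk (2020) showed that such errors bias the observed branching factor of inhomogeneous networks. They corrected the bias with the method of Chang et al. (2022), which needs three replicates.

The number three comes from counting equations. There are three unknowns, namely two error rates and the edge density. Two replicates supply only two frequencies, those of the pairs recorded once and twice. This is the classical obstruction for binomial mixtures (Teicher, 1963), and three observations are also required in the recent dynamic theory of MacDonald and Kolaczyk (2026). But the count ignores where the recorded edges lie. It is therefore natural to ask which networks really need the third replicate.

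Earlier work avoids it by adding information. Hui and Walter (1980) identified the error rates of two diagnostic tests from two populations with different prevalences. In the work closest to ours, Lewbel et al. (2025) identify link misclassification rates from two network measurements and a covariate correlated with link formation. Le et al. (2018) and Peixoto (2018) instead use a block model for the true network. We know of no earlier necessary and sufficient condition for an arbitrary fixed network without covariates. Our answer is analogous to the theorem of Reiersøl (1950) that a slope is identified under Gaussian measurement errors unless the true regressor is Gaussian too.

Our contribution is to show that the only obstruction is resemblance to an Erdős–Rényi graph. We assume independent noise with constant, nondegenerate rates, under which true, missed and spurious edges are comparably numerous, and a mean degree bounded below. Any consistent test of a class of networks against the Erdős–Rényi graph then gives an interval for $\kappa$ that shrinks on the class and remains valid off it. Conversely, any such interval gives a consistent test. We also relate the length of the interval to the error exponent of the test, in both directions. The general construction is not computationally efficient, so we add a closed-form estimator based on degrees.

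Section 2 sets out the model. Section 3 states the equivalence, and Section 4 gives the estimator. Section 5 treats several classes of networks, and Section 6 discusses limitations. The proofs are in the supplementary materials at the end.

## 2 Background

### 2.1 Noise model

Let $G$ be a fixed simple graph on $n$ vertices, with edge set $E$, degrees $d_i$ and mean degree $\bar d$. Index the $N=\binom n2$ vertex pairs by $e$. Let $A_e$ indicate that $e\in E$, and put $\delta=|E|/N$. We observe two noisy copies $X$ and $Y$ of $A$.

**Assumption 1 (Independent noise with constant rates).** All the $X_e$ and $Y_e$ are independent. They are Bernoulli$(\alpha)$ if $A_e=0$ and Bernoulli$(1-\beta)$ if $A_e=1$, where $\alpha$ and $\beta$ are unknown.

**Assumption 2 (Comparable error counts).** For a fixed $c_0\in(0,1/8]$ and a given scale $\rho=\rho_n\in[1/n,1]$,
$$\alpha,\delta\in[c_0\rho,\ \rho/c_0],\qquad \delta\le 1-c_0,\qquad \beta\ge c_0,\qquad \alpha+\beta\le 1-c_0 .$$

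Write $\Omega$ for the set of triples $\omega=(G,\alpha,\beta)$ satisfying Assumption 2. Write $\Omega^\circ$ for those satisfying it with $2c_0$ in place of $c_0$. Both assumptions are in force throughout, and $n$ is always sufficiently large. Positive constants $c,C$ depend only on $c_0$ and on quantities declared fixed.

**Remark 1.** Assumption 2 covers bounded mean degree, dense graphs and everything between, and restricts $G$ only through its density. It imposes the edge unbiasedness condition $\alpha(1-\delta)=\beta\delta$ of Li et al. (2020) only up to constant factors. Assuming that condition exactly would reveal $\delta$ and remove the difficulty studied here.

Put $q=1-\beta$ and
$$Z_e=X_e+Y_e,\qquad M_e=Z_e/2,\qquad D_e=X_eY_e .$$
The array $Z$ is sufficient, and we denote its law by $P_\omega$. Each $Z_e$ has law $K_{A_e}$, where $K_0=\mathrm{Bin}(2,\alpha)$ and $K_1=\mathrm{Bin}(2,q)$. If $G$ is replaced by the Erdős–Rényi graph $G(n,\delta)$, the law of $Z$ becomes
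$$Q_\omega=\mu^{\otimes N},\qquad \mu=(\mu_0,\mu_1,\mu_2)=(1-\delta)K_0+\delta K_1 .$$

### 2.2 The branching factor and the missing parameter

**Definition 1.** The branching factor and the overdispersion of $G$ are
$$\kappa=\frac{\sum_i d_i^2}{\sum_i d_i},\qquad \xi=\frac{\sum_i(d_i-\bar d)^2}{n\bar d(1-\delta)}-1 .$$

They are related by
$$\kappa=\kappa(\delta,\xi):=1+(n-2)\delta+(1-\delta)\xi. \tag{2.1}$$
We will see that two replicates always estimate $\xi$ to within $O_P(r)$, where
$$r=\frac{(\sum_i d_i^3)^{1/2}}{\sum_i d_i},\qquad (\bar d/n)^{1/2}\le r\le Cn^{-1/4}\kappa. \tag{2.2}$$
If the maximum degree is $O(\bar d)$, then $r\asymp\bar d\,|E|^{-1/2}$.

The difficulty lies in $\delta$. Set
$$m=\alpha+\delta(q-\alpha),\qquad v=\delta(1-\delta)(q-\alpha)^2,\qquad s=\alpha+q .$$
With bars denoting averages over pairs, $m$ and $v$ are estimated by $\bar M$ and $\hat v=\bar D-\bar M^2$. Direct substitution gives
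$$\delta=F(s-2m,v),\qquad F(y,v)=\frac12\Big(1-\frac{y}{\sqrt{y^2+4v}}\Big). \tag{2.3}$$
So the one missing parameter is $s$.

It has a geometric meaning. Represent a law on $\{0,1,2\}$ by the means of $M$ and $D$. Then $\mathrm{Bin}(2,p)$ is the point $(p,p^2)$, and the mixtures of $K_0$ and $K_1$ form a chord of this parabola with slope $s$. The frequencies locate one point $\mu$ of the chord. Any way of predicting which pairs are more likely to be edges locates a second point, and hence the slope.

## 3 Confidence intervals from two replicates

A class of networks may itself determine $\kappa$, which makes estimation within it trivial. We therefore require coverage everywhere and measure precision on the class.

**Definition 2.** A possibly randomized interval $I=[\kappa_-,\kappa_+]\subset[1,n]$ is *$\gamma$-honest* if $P_\omega(\kappa\in I)\ge1-\gamma$ for every $\omega\in\Omega$. *Two replicates suffice* on $\mathcal C_n\subset\Omega$ if there are $\gamma_n$-honest intervals, with $\gamma_n\to0$, such that $\kappa_+/\kappa_-\to1$ in probability uniformly on $\mathcal C_n$.

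A *test for $\mathcal C$* is a function $\varphi(Z)\in[0,1]$. Writing $P\varphi$ for its expectation under $P$, its size is $\sup_{\omega\in\mathcal C}Q_\omega\varphi$ and its power is $\inf_{\omega\in\mathcal C}P_\omega\varphi$.

### 3.1 When two replicates suffice

**Theorem 1 (Equivalence).** *Two replicates suffice on $\mathcal C_n\subset\Omega^\circ$ if and only if there are tests for $\mathcal C_n$ with size tending to $0$ and power tending to $1$.*

The class is arbitrary, and the density and error rates may vary within it. The feature detected by the test need have nothing to do with degrees.

### 3.2 Length of the interval

**Theorem 2 (From tests to intervals).** *Fix $\gamma\in(0,1/2)$. Suppose that $\mathcal C\subset\Omega$ has a test of size at most $e^{-L}$, where $L>0$.*

*(i) If the power is at least $1-e^{-L}$, there is a $\gamma$-honest interval with*
$$P_\omega\Big\{|I|\le C\big(\bar d\,L^{-1/2}+r\big)\Big\}\ge1-2\gamma\qquad\text{for all }\omega\in\mathcal C .$$

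*(ii) If the power is at least $1-\gamma$, the same holds with $L$ replaced by $L/\ell$, where $\ell=1+\log(1/\rho)$.*

Since $\bar d\le\kappa$, the relative length in (i) is $O(L^{-1/2}+r/\kappa)$. Thus $L$ acts as a sample size. The next result is a converse.

**Theorem 3 (From intervals to tests).** *Fix $\lambda\in(0,1)$ and $\gamma\in(0,1/10)$. There is a constant $h_0>0$ for which the following holds. Let the members of $\mathcal C\subset\Omega^\circ$ share the same $(\delta,\alpha,\beta)$. Suppose that $h\le h_0$ and that some $\gamma$-honest interval satisfies*
$$P_\omega(|I|\le h\bar d)\ge1-\gamma\quad\text{and}\quad r\le h\bar d\qquad\text{for all }\omega\in\mathcal C .$$
*Then the same graphs, observed twice with error rates $(\lambda\alpha,\lambda\beta)$, have a test of size at most $\exp(-c/h^2)$ and power at least $1-10\gamma$.*

**Remark 2.** Two gaps separate Theorems 2(ii) and 3, apart from constants. One is the noise reduction $\lambda$, which may be any fixed number below $1$. The other is the factor $\sqrt\ell$, which is bounded for dense graphs and is always $O(\sqrt{\log n})$. Neither appears in Theorem 1.

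## 4 A closed-form estimator

The simplest predictor of a pair is the number of other contacts recorded at its endpoints. Write $e\sim f$ when two distinct pairs share a vertex. For $B\in\{M,D\}$, define the sum over ordered pairs
$$T_B=\sum_{e\sim f}(B_e-\bar B)(M_f-\bar M).$$

**Algorithm 1 (Two-replicate estimator).** Given $X$ and $Y$:

1. Compute $\bar M$, $\hat v$, $T_M$ and $T_D$.
2. Set $\hat\xi=T_M/\{n(n-1)\hat v\}$ and $\hat s=T_D/T_M$.
3. Set $\hat\delta=F(\hat s-2\bar M,\hat v)$ and return $\hat\kappa=\kappa(\hat\delta,\hat\xi)$.

Undefined expressions are set to zero. The algorithm uses neither $\rho$ nor $c_0$. The slope $\hat s$ is a leave-one-out instrumental-variables estimator, in the spirit of Angrist et al. (1999). To state its accuracy, put
$$\sigma_j=\sum_i|d_i-\bar d|^j,\qquad R=\frac{(\sigma_3+\bar d\sigma_2+n\bar d^{\,2})^{1/2}}{n\bar d}.$$

**Theorem 4.** *Along any sequence in $\Omega$ with $|\xi|/R\to\infty$,*
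$$\hat s-s=O_P(R/|\xi|),\qquad \hat\kappa-\kappa=O_P\{R(1+\bar d/|\xi|)\}.$$
*In particular, $\hat\kappa/\kappa\to1$ in probability whenever $n^{1/4}|\xi|\to\infty$.*

**Remark 3.** Under edge unbiasedness, Li et al. (2020, Supplementary Theorem 2) found the leading term in the bias of the observed branching factor. By (2.1), that term can be written as
$$(2-\alpha-\beta)\{\alpha(n-1)+\beta-(\alpha+\beta)\kappa\}=-\{1-(1-\alpha-\beta)^2\}(1-\delta)\,\xi .$$
So the quantity that causes the bias also makes the third replicate unnecessary. Whenever this term stays away from zero, $\hat\kappa$ is consistent.

## 5 Illustration

In this section $\gamma\in(0,1/10)$ is fixed. The first result applies even when $\xi=0$.

**Corollary 1 (Bounded degrees or large-scale structure).** *Let $\mathcal C$ be either of the following classes.*

*(a) With $\rho=1/n$, all $\omega\in\Omega$ of maximum degree at most a fixed $\Delta$.*

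*(b) With $n\rho\to\infty$ and $\varepsilon_0>0$ fixed, all $\omega\in\Omega$ in which the number of edges inside some vertex set $\mathcal U$ differs from $\delta\binom{|\mathcal U|}2$ by at least $\varepsilon_0|E|$.*

*Then some $\gamma$-honest interval has length at most $Cr$ with probability at least $1-2\gamma$ throughout $\mathcal C$.*

In a dense network, a structure of logarithmic size is already enough.

**Corollary 2 (A clique).** *Let $\rho=1$ and $C\log n\le k=o(n)$, with $C$ sufficiently large. Let $\mathcal C$ consist of all $\omega\in\Omega^\circ$ whose graph contains a $k$-clique.*

*(a) Two replicates suffice on $\mathcal C$. The smallest length that a $\gamma$-honest interval can attain with probability $1-\gamma$ throughout $\mathcal C$ is of order $n/k$.*

*(b) If the intervals required in Definition 2 could be computed in polynomial time, then a $k$-clique planted in $G(n,1/2)$ could be detected in polynomial time.*

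The planted clique conjecture asserts that such detection is impossible when $k\le n^{1/2-\epsilon}$ for a fixed $\epsilon>0$ (see Berthet and Rigollet, 2013).

In the block model, whether $\kappa$ can be determined depends on the threshold for detecting communities.

**Corollary 3 (Two communities).** *Fix $a,b,\nu>0$ and $\beta\in(0,1)$. Let $\alpha=\nu/n$ and $\rho=1/n$, with $c_0$ sufficiently small. Assign the vertices independently and uniformly to two blocks. Join pairs independently, with probability $a/n$ within blocks and $b/n$ between them. Put*
$$\tau=q^2(a-b)^2\Big\{\frac1{2(a+b)}+\frac{\beta^2}{q\beta(a+b)+2\nu}\Big\}.$$
*If $\tau>1$, two replicates suffice, at these error rates, on a set of graphs of probability tending to one. If $\tau<1$, they suffice on no such set.*

## 6 Discussion

Under Assumptions 1 and 2, and away from the boundary of the parameter range, two replicates fail exactly when they cannot reliably tell the true network from an Erdős–Rényi graph. Bounded degrees, overdispersion or large-scale community structure each suffice. A mistaken belief in such structure costs precision but not coverage.

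The intervals of Theorem 2 depend on the class and come from a minimax argument. Corollary 2 indicates that they cannot be computed efficiently in general. Our constants are not optimized, and we have not studied finite-sample performance. Finally, constant error rates are essential to the argument, since it attributes all variation between vertices to the true network. Rates that differ between individuals would need a separate analysis.

---

# Supplementary Materials

All $O_P$ bounds are uniform over $\Omega$. Put $\varepsilon=(\rho/N)^{1/2}$, and let $\hat\mu$ be the empirical law of the $Z_e$. Assumption 2 and Chebyshev's inequality give
$$\bar d\asymp n\rho\ge1,\qquad K_0(0),K_1(0),\mu_0\ge c,\qquad \mu_1\asymp\mu_2\asymp m\asymp v\asymp\rho,\qquad \hat\mu-\mu=O_P(\varepsilon).$$
We use these facts without comment.

## A Preliminary results

The bounds (2.2) follow from $n\bar d^{\,3}\le\sum d_i^3\le(\sum d_i^2)^{3/2}$ and $\sum d_i^2\ge cn$. They imply $n\varepsilon\le Cr$.

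Let $x_i=d_i-\bar d$. Then $\sigma_2=\sum_{i<j}(A_{ij}-\delta)(x_i+x_j)$ and $\sum_{i<j}(x_i+x_j)^2=(n-2)\sigma_2$. Cauchy–Schwarz gives $\sigma_2\le N\delta(1-\delta)(n-2)$, so $-1\le\xi\le(n-2)/2$. Consequently
$$\kappa(\delta',\xi')-\kappa(\delta,\xi)=(n-2-\xi)(\delta'-\delta)+(1-\delta')(\xi'-\xi),\qquad n-2-\xi\asymp n. \tag{A.1}$$

**Lemma 1.** *(i) Any two parameter vectors satisfying Assumption 2 obey*
$$|\delta-\delta'|\le C(\rho|s-s'|+|m-m'|+|v-v'|).$$

*(ii) Let $(\delta,\alpha,\beta)$ satisfy Assumption 2 with constant $2c_0$. There is a constant $c_1>0$ such that each $s'\in[s,s+c_1]$ is the slope of a vector $(\delta',\alpha',\beta')$ with the same $\mu$ that satisfies Assumption 2 with constant $3c_0/2$. Moreover,*
$$\delta-\delta'\asymp\rho(s'-s),\qquad \frac{d\alpha'}{ds'}=\delta',\qquad \frac{dq'}{ds'}=1-\delta',\qquad (m-\alpha')(q'-m)=v .$$

*Proof.* The partial derivatives of $F$ are $F_y=-2v(y^2+4v)^{-3/2}$ and $F_v=y(y^2+4v)^{-3/2}$.

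For (i), it suffices that $y^2+4v\ge c$ on the segment joining the two values of $(y,v)$. If $\rho\le c_0/4$, then $y=(1-2\delta)(q-\alpha)\ge c_0/2$ at both ends. Otherwise $v\ge c$ at both ends.

For (ii), define $\alpha'$ and $q'$ by $\alpha'+q'=s'$ and $q'-\alpha'=\{(s'-2m)^2+4v\}^{1/2}$. Set $\delta'=F(s'-2m,v)$. These parameters reproduce $m$ and $v$, and hence $\mu$. The remaining claims follow by differentiation. ∎

**Lemma 2.** *We have*
$$\frac{T_M}{n(n-1)v}=\xi+O_P(R),\qquad \frac{T_D}{n(n-1)v}=s\xi+O_P(R),\qquad \hat\xi=\xi+O_P(R),$$
*and*
$$c(1+|\xi|)(n\bar d)^{-1/2}\le R\le C\min\{r,\ n^{-1/4}(1+|\xi|)\}. \tag{A.2}$$

*Proof.* We first prove (A.2). Note that $1+|\xi|\asymp1+\sigma_2/(n\bar d)$. The lower bound follows from $R\ge n^{-1/2}$ and $\sigma_2^2\le\sigma_1\sigma_3\le2n\bar d\sigma_3$. Each of $\sigma_3$, $\bar d\sigma_2$ and $n\bar d^{\,2}$ is at most $C\sum d_i^3$, so $R\le Cr$. The other upper bound follows from $\sigma_3\le\sigma_2^{3/2}$.

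For $B\in\{M,D\}$, write
$$B_e-\mathbb E\bar B=b_B(A_e-\delta)+\zeta^B_e,\qquad b_M=q-\alpha,\quad b_D=s(q-\alpha).$$
The errors $\zeta^B_e$ are centered, independent across pairs, and of variance at most $C(A_e+\rho)$.

Replacing $\bar B$ and $\bar M$ by their expectations changes $T_B$ by $n(n-1)(n-2)(\bar B-\mathbb E\bar B)(\bar M-m)$, which is $O_P(\bar d)$. After this replacement, the term free of errors is
$$b_Bb_M\{\sigma_2-n\bar d(1-\delta)\}=(b_B/b_M)\,n(n-1)v\,\xi .$$
In the linear terms, an error at the pair $ij$ has a coefficient equal to a bounded multiple of $x_i+x_j-2(A_{ij}-\delta)$. Their variance is therefore at most
$$C\Big\{\sum_i(d_i+\bar d)x_i^2+n\bar d\Big\}\le C(\sigma_3+\bar d\sigma_2+n\bar d).$$
The quadratic terms are uncorrelated for distinct unordered pairs $\{e,f\}$. Their variance is at most $C\sum_i(d_i+\bar d)^2\le C(\sigma_2+n\bar d^{\,2})$.

Dividing by $n(n-1)v\asymp n\bar d$ proves the first two claims. The third follows from $\hat v/v=1+O_P\{(n\bar d)^{-1/2}\}$ and (A.2). ∎

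**Lemma 3.** *Let $\tilde d_i$ be the degrees of $X$, and put $\hat r=(\sum\tilde d_i^{\,3})^{1/2}/(n^2\rho)$. Then $\hat r=O_P(r)$ and $r=O_P(\hat r)$.*

*Proof.* The first claim holds because $\mathbb E\sum\tilde d_i^{\,3}\le C\sum(d_i+n\rho+1)^3\le C\sum d_i^3$.

For the second, the sum $\sum_{ij\in E}X_{ij}(d_i^2+d_j^2)$ has mean $q\sum d_i^3$ and variance at most $2\sum d_i^5\le2(\sum d_i^3)^{5/3}$. It thus exceeds half its mean with probability tending to one. By Hölder's inequality it is at most $(\sum\tilde d_i^{\,3})^{1/3}(\sum d_i^3)^{2/3}$. ∎

## B Proof of Theorem 1

Suppose that the tests exist. Then Theorem 2(i) applies with $L\to\infty$. By (2.2), for each fixed $\gamma$ it gives a $\gamma$-honest interval of length $o(\kappa)$ with probability at least $1-2\gamma$. Now let $\gamma\to0$ sufficiently slowly.

Conversely, suppose that two replicates suffice. Let $(\delta,\alpha,\beta)$ satisfy Assumption 2 with constant $2c_0$, and apply Lemma 1(ii) with $s'=s+c_1$. Then $\mu^{\otimes N}$ is the law of the data both for $G(n,\delta)$ with rates $(\alpha,\beta)$ and for $G(n,\delta')$ with rates $(\alpha',\beta')$.

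Both random triples lie in $\Omega$ with probability tending to one. By Chebyshev's inequality for the numbers of edges and two-stars, their branching factors are $1+o_P(1)$ times $1+(n-2)\delta$ and $1+(n-2)\delta'$. The ratio of these two numbers is at least $1+2c_2$ for a constant $c_2>0$.

Honesty, applied to each description, gives $\mu^{\otimes N}(\kappa_+/\kappa_-\le1+c_2)\to0$ uniformly. Hence the test that rejects when $\kappa_+/\kappa_-\le1+c_2$ has size tending to $0$. Its power tends to $1$ by Definition 2. ∎

## C Proof of Theorem 2

Order the pairs as $1,\dots,N$. We construct honest intervals from arbitrary sequential predictions, and then show that a good test forces some predictions to be informative. Let $\eta=\gamma/10$, and let $J\ge4$ be a number chosen later.

### C.1 Honest intervals from instruments

An *instrument* is a sequence $w_e\in[-1,1]$ in which $w_e$ depends only on $(Z_f)_{f<e}$. Put
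$$S_B(w)=\sum_ew_e(B_e-\bar B),\qquad V_w=\sum_ew_e^2(Z_e+\rho).$$

**Lemma 4.** *Uniformly over $\omega\in\Omega$, instruments $w$ and $J\ge4$,*
$$S_D(w)-sS_M(w)=O_P\big(\sqrt J+V_w/\sqrt J\big).$$

*Proof.* Let $U_e=D_e-sM_e+\alpha q$. If $p\in\{\alpha,q\}$ is the mean of $X_e$, then $\mathbb EU_e=(p-\alpha)(p-q)=0$. Also $|U_e|\le1$ and $U_e^2\le Z_e+\alpha$.

Since $\exp(x-x^2)\le1+x$ for $|x|\le1/2$, for $t=\pm J^{-1/2}$ we have
$$\mathbb E\exp\Big(t\sum w_eU_e-t^2\sum w_e^2U_e^2\Big)\le\mathbb E\prod(1+tw_eU_e)=1 .$$
Markov's inequality gives the required bound for $\sum w_eU_e$. Moreover, $\bar U=O_P(\varepsilon)$ and $|\sum w_e|\le V_w^{1/2}/\varepsilon$. The lemma follows because $S_D-sS_M=\sum w_e(U_e-\bar U)$ and $V_w^{1/2}\le\sqrt J+V_w/\sqrt J$. ∎

Partition the $(\mu_1,\mu_2)$-plane into square cells of side $\varepsilon$. Choose $C_1$ so that $|\hat\mu-\mu|\le C_1\varepsilon$ with probability at least $1-\eta$. Call a cell *active* if it lies within $C_1\varepsilon$ of $\hat\mu$. A *system* assigns two instruments to each cell.

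Given a system, we invert tests as in Anderson and Rubin (1949). Let $\mathcal S$ be the set of $s'\in[0,2]$ such that
$$|S_D(w)-s'S_M(w)|\le C_2\big(\sqrt J+V_w/\sqrt J\big)$$
for every instrument of every active cell. On the event $|\hat\mu-\mu|\le C_1\varepsilon$, the active cells belong to a nonrandom set of bounded size. Lemma 4 and a union bound therefore give $P_\omega(s\in\mathcal S)\ge1-2\eta$ for large $C_2$.

Retain a vector $(\delta',\alpha',\beta',\xi')$ if it satisfies the bounds of Assumption 2 and
$$s'\in\mathcal S,\qquad |\mu'-\hat\mu|\le C_1\varepsilon,\qquad -1\le\xi'\le(n-2)/2,\qquad |\xi'-\hat\xi|\le C_3\hat r .$$
Let $I$ be the smallest closed interval containing the retained values of $\kappa(\delta',\xi')$ in $[1,n]$, or $\{1\}$ if there are none. By Lemmas 2 and 3, for large $C_3$ this interval is $\gamma$-honest for every system. By (A.1) and Lemma 1(i),
$$|I|\le C(\bar d\operatorname{diam}\mathcal S+n\varepsilon+\hat r). \tag{C.1}$$

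### C.2 A good test forces predictability

Let $P$ be a finite mixture of laws $P_\omega$ with $\omega\in\Omega$. Let $Q=\mu^{\otimes N}$ be the law $Q_\omega$ of some $\omega\in\Omega$. Define
$$p_e(k)=P(Z_e=k\mid Z_f,\ f<e),\qquad H_e=\sum_{k=1}^2\frac{\{p_e(k)-\mu_k\}^2}{p_e(k)+\mu_k},\qquad H=\sum_eH_e .$$
Then $H_e\le2$, and for $k=1,2$,
$$p_e(k)>3\mu_k\quad\Longrightarrow\quad p_e(k)\le3H_e. \tag{C.2}$$

The next lemma is a quantitative relative of the singularity criterion of Kabanov et al. (1977). Part (i) uses the fact that noise can erase any observation. This prevents a few very informative pairs from accounting for the test.

**Lemma 5.** *Suppose that $Q\varphi\le e^{-L}$.*

*(i) If $P\varphi\ge1-e^{-L}$, then $P(H<J)\le\eta+3\exp(CJ-L/2)$.*

*(ii) If $P\varphi\ge1-\gamma$, then $P(H<J)\le\gamma+2\exp\{CJ-L/(2\ell)\}$.*

*Proof.* Put $x_k=p_e(k)/\mu_k$. Call $e$ *special* if $\max(x_1,x_2)>3$. This is determined by the earlier pairs. We claim that
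$$\sum_{k=0}^2p_e(k)x_k^\theta\le1+CH_e \tag{C.3}$$
for $\theta=1/\ell$, and also for $\theta=1$ when $e$ is not special.

The left side equals $1+\sum_k\mu_k\{x_k^{1+\theta}-1-(1+\theta)(x_k-1)\}$. Each brace is at most $(x_k-1)^2$, by concavity of $x^\theta$. This bounds by $CH_e$ the term $k=0$, and any term $k\in\{1,2\}$ with $x_k\le3$. If $x_k>3$ and $\theta=1/\ell$, the term is at most $p_e(k)(C/\rho)^{1/\ell}\le Cp_e(k)$, and (C.2) applies. This proves (C.3).

*Part (ii).* Let $\Lambda=dP/dQ=\prod_ep_e(Z_e)/\mu_{Z_e}$. By (C.3), $\Lambda^{1/\ell}\exp(-CH)$ has $P$-mean at most one. Hence
$$P(H<J)\le\gamma+\mathbb E[\varphi;\Lambda\le e^{L/2}]+P(\Lambda>e^{L/2},H<J)\le\gamma+e^{-L/2}+e^{CJ-L/(2\ell)} .$$

*Part (i).* Draw $\omega$ from the mixing law. Given $\omega$, draw $Z,Z'\sim P_\omega$ and $Z''\sim Q$ independently. Determine the special pairs and $H$ from $Z$. Let $O$ and $W$ agree with $Z$ at nonspecial pairs. At special pairs, set $O_e=Z'_e$ and $W_e=Z''_e$.

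Given $\omega$ and all earlier draws, $O_e$ has law $K_{A_e}$. Thus $O\sim P$, and $\mathbb E\{1-\varphi(O)\}\le e^{-L}$.

Next, change the joint law of $(Z,Z'')$ by drawing $Z_e$ from $\mu$ at nonspecial pairs. Under the new law, $W\sim Q$. The likelihood ratio of the old law to the new one is
$$\Lambda^\circ=\prod_{e\text{ nonspecial}}p_e(Z_e)/\mu_{Z_e}.$$
By (C.3) with $\theta=1$, $\Lambda^\circ\exp(-CH)$ has mean at most one under the old law. Splitting at $\Lambda^\circ=e^{L/2}$ as before gives
$$\mathbb E[\varphi(W);H<J]\le2e^{CJ-L/2}.$$
On $\{O=W\}$ we have $1-\varphi(O)+\varphi(W)=1$. Therefore
$$\Pr(O=W,\ H<J)\le3e^{CJ-L/2}. \tag{C.4}$$

On the other hand, $O=W$ whenever $Z'$ and $Z''$ vanish at all special pairs. Since $K_0(0)$, $K_1(0)$ and $\mu_0$ are bounded below,
$$\Pr(O=W\mid\omega,Z)\ge e^{-C\Gamma},\qquad \Gamma=\sum_{e\text{ special}}\{2-K_{A_e}(0)-\mu_0\}.$$
Given $(Z_f)_{f<e}$, the summand has mean $2-p_e(0)-\mu_0$. At a special pair, (C.2) gives $\rho\le CH_e$, and then shows that this mean is at most $CH_e$. Summing over the predictable set of special pairs with $\sum_{f\le e}H_f<J$ yields $\mathbb E[\Gamma;H<J]\le CJ$. By Markov's inequality,
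$$P(H<J)\le\eta+\Pr(H<J,\ \Gamma\le CJ/\eta)\le\eta+e^{C'J}\Pr(O=W,\ H<J).$$
Now apply (C.4). ∎

### C.3 Choice of the instruments

Take $J=c_3L$ in case (i) of the theorem and $J=c_3L/\ell$ in case (ii). Choose $c_3$ so small that the relevant exponent in Lemma 5 is at most $-J$. If $J$ is below a large constant $J_0$, use $\mathcal S=[0,2]$, and (C.1) with Lemma 3 proves the theorem. So assume $J\ge J_0$.

Fix a finitely supported prior on $\mathcal C$. Give zero instruments to the cells of prior probability zero. For each other cell, let $P$ be the law of $Z$ given that $\mu(\omega)$ lies in the cell. Let $Q=\mu^{\otimes N}$ come from one member of $\mathcal C$ in that cell. Lemma 5 gives $P(H<J)\le\gamma+\eta$. Assign to the cell the instruments
$$w^k_e=\frac{p_e(k)-\mu_k}{p_e(k)+\mu_k}\;\mathbf 1\Big\{\sum_{f<e}H_f<J\Big\},\qquad k=1,2 .$$

Let $H^*$ be the sum of $H_e$ over the pairs where the indicator equals one. Then $H^*\le J+2$, and $H^*\ge J$ if $H\ge J$. Since $\rho(w_e^k)^2\le CH_e$, (C.2) gives $\mathbb E_PV_{w^k}\le CJ$. Furthermore,
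$$\sum_{k,e}w_e^k\big(\mathbf 1\{Z_e=k\}-\hat\mu_k\big)=H^*+\sum_{k,e}w_e^k\big(\mathbf 1\{Z_e=k\}-p_e(k)\big)+\sum_k(\mu_k-\hat\mu_k)\sum_ew_e^k .$$
The middle term is a martingale of variance at most $CJ$. The last term is $O_P(\sqrt J)$, because $\hat\mu-\mu=O_P(\varepsilon)$ under $P$ and $|\sum_e w_e^k|\le C\sqrt J/\varepsilon$. The left side equals $2S_M(w^1)-2S_D(w^1)+S_D(w^2)$.

So, for large $J_0$, with $P$-probability at least $1-\gamma-5\eta$ the cell is active and one of its instruments satisfies
$$|S_M|+|S_D|\ge J/6,\qquad V_w\le CJ .$$
If $\mathcal S$ is nonempty, then $|S_D|\le2|S_M|+C\sqrt J$, which forces $|S_M|\ge J/20$. Hence $\operatorname{diam}\mathcal S\le C/\sqrt J$.

Thus every finitely supported prior has a system for which $\operatorname{diam}\mathcal S\le C/\sqrt J$ with average probability at least $1-3\gamma/2$. The sample space is finite, so systems produce only finitely many distinct events of this form. By the minimax theorem, some random choice of system attains this probability for every $\omega\in\mathcal C$. The resulting interval is honest because each system is. Finally, (C.1), Lemma 3 and $n\varepsilon\le Cr$ give the stated length. ∎

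## D Proof of Theorem 3

We construct a reversible Markov chain that rotates the chord about $\mu$. A short honest interval must notice this rotation, whereas $Q=\mu^{\otimes N}$ is stationary.

We use the following theorem of Liskevich and Perelmuter (1995); see also Haase (2015). *For $1<p<\infty$, a symmetric Markov semigroup $(\mathsf T_t)$ extends analytically to contractions of complex $L^p$ in the sector $|\arg z|<\arccos|1-2/p|$.*

For $p\ge2$, the sine of this angle is $2\sqrt{p-1}/p\ge p^{-1/2}$. Cauchy's estimate on the disc of radius $u/\sqrt p$ about $u>0$ bounds the norm of $d\mathsf T_u/du$ by $\sqrt p/u$. Therefore
$$\|\mathsf T_{t_0}\psi-\mathsf T_{t_0+t}\psi\|_p\le\sqrt p\;t/t_0\qquad\text{whenever }|\psi|\le1. \tag{D.1}$$

### D.1 Rotating the chord

Define two Markov kernels on $\{0,1,2\}$. The kernel $\mathsf R$ redraws the state from $\mu$. The kernel $\mathsf E$ keeps the state $2$, and redraws the states $0$ and $1$ from $\mu$ conditioned on $\{0,1\}$. Both are reversible for $\mu$. For a constant $C_4$ chosen below, set
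$$\mathsf L=(\mathsf E-\mathsf I)+C_4\rho(\mathsf R-\mathsf I),\qquad \mathsf T_t=\exp(t\mathsf L).$$

Let $u=K_1-K_0$, so that $K_j=\mu+(j-\delta)u$ for $j=0,1$. The kernel $\mathsf R$ annihilates signed measures of total mass zero, and $\mathsf E^2=\mathsf E$. Hence
$$u\mathsf T_t=e^{-C_4\rho t}\{e^{-t}u+(1-e^{-t})u\mathsf E\}.$$
Put $\vartheta=\mu_1/(\mu_0+\mu_1)$. In the coordinates $(M,D)$ of Section 2.2,
$$u=s(q-\alpha)\,(1/s,\ 1),\qquad u\mathsf E=s(q-\alpha)\,(1-\vartheta/2,\ 1).$$
So $K_0\mathsf T_t$ and $K_1\mathsf T_t$ lie on the line through $\mu$ of slope $s_t$, where
$$1/s_t=e^{-t}/s+(1-e^{-t})(1-\vartheta/2).$$

The number $\vartheta$ is a weighted average of $2\alpha/(1+\alpha)$ and $2q/(1+q)$. Therefore
$$1/s-(1-\vartheta/2)\ge(1+\alpha-\beta)^{-1}-(1+\alpha)^{-1}\ge\beta/4,$$
and $s_t-s\asymp t$ for $t\le1$. For $t$ below a small constant, let $(\delta_t,\alpha_t,q_t)$ be the parameters that Lemma 1(ii) assigns to $s_t$. They do not depend on $C_4$.

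We check that the two points lie on the new chord itself. The $M$-coordinate of $K_j\mathsf T_t$ is
$$m+(j-\delta)(q-\alpha)e^{-C_4\rho t}s/s_t .$$
For $j=1$ this lies in $[m,q]\subset[m,q_t]$. For $j=0$ it is at most $m$. Since $(m-\alpha)(q-m)=v=(m-\alpha_t)(q_t-m)$, it is at least $\alpha_t$ exactly when
$$e^{-C_4\rho t}\frac{s}{q-m}\le\frac{s_t}{q_t-m}=1+\frac{m+\alpha_t}{q_t-m}.$$
Equality holds at $t=0$. By Lemma 1(ii), the logarithm of the right side has derivative $O(\rho)$. So the inequality holds once $C_4$ is large.

It follows that, for some $\pi_0,\pi_1\in[0,1]$,
$$K_j\mathsf T_t=(1-\pi_j)\,\mathrm{Bin}(2,\alpha_t)+\pi_j\,\mathrm{Bin}(2,q_t),\qquad (1-\delta)\pi_0+\delta\pi_1=\delta_t .$$
From now on $\mathsf T_t$ acts independently on all pairs. Then $P_\omega\mathsf T_t$ is exactly the law of $Z$ for a random graph $G'$ observed with error rates $(\alpha_t,1-q_t)$. The edges of $G'$ are independent, with probabilities $\pi_{A_e}$.

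The density of $G'$ is $\delta_t+O_P(\varepsilon)$, so the new triple lies in $\Omega$ with probability tending to one. Since $\pi_0\le C\rho$, the third-moment bound in the proof of Lemma 3 gives $r(G')=O_P(r)$.

### D.2 The interval notices the rotation

Put $\kappa^\circ=\kappa(\delta,\hat\xi)$, using the common density $\delta$ of the class. Let $\psi(z)$ be the probability, given $Z=z$, that
$$I\subset[\kappa^\circ-C_5h\bar d,\ \kappa^\circ+C_5h\bar d].$$
Under $P_\omega$, Lemma 2 gives $\kappa^\circ-\kappa=O_P(h\bar d)$. Coverage and the assumed length then imply $P_\omega\psi\ge1-3\gamma$ for large $C_5$.

Under $P_\omega\mathsf T_t$, (A.1) and Lemmas 1 and 2 give
$$\kappa^\circ-\kappa(G')\ge ct\bar d-O_P(h\bar d).$$
Take $t=C_6h$ with $C_6$ large, which is permitted if $h_0$ is small. Honesty at $G'$ then implies $(P_\omega\mathsf T_t)\psi\le2\gamma$. Hence
$$P_\omega\psi-(P_\omega\mathsf T_t)\psi\ge1-5\gamma\qquad\text{for all }\omega\in\mathcal C. \tag{D.2}$$

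### D.3 Construction of the test

Start from two replicates with error rates $(\lambda\alpha,\lambda\beta)$. Independently flipping recorded zeros and ones with the respective probabilities
$$\frac{(1-\lambda)\alpha}{1-\lambda(\alpha+\beta)}\qquad\text{and}\qquad\frac{(1-\lambda)\beta}{1-\lambda(\alpha+\beta)}$$
would restore the error rates $(\alpha,\beta)$. Let $\mathsf S$ be the kernel that these flips induce on $\{0,1,2\}$, and put $\Theta_{jk}=\rho^{(k-j)_+}$. Inspection gives, entrywise,
$$c\,\Theta\le\mathsf S\le C\Theta,\qquad |\mathsf L|\le C\Theta,\qquad \Theta^2\le3\Theta .$$
By the exponential series, $\mathsf S\exp(-t_0\mathsf L)$ is nonnegative for a small constant $t_0>0$. Its rows sum to one, so it is a Markov kernel.

Apply this kernel independently to each pair of the less noisy data, and call the result $Z^-$. If the true graph is that of $\omega$, running the chain from $Z^-$ for time $t_0$ produces $P_\omega$. If the true graph is $G(n,\delta)$, then $Z^-\sim Q$, because $\mu\mathsf L=0$.

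Let $g=\mathsf T_{t_0}\psi-\mathsf T_{t_0+t}\psi$, and reject when $g(Z^-)\ge1/2$. For each graph in the class, (D.2) gives $\mathbb Eg(Z^-)\ge1-5\gamma$. Since $g\le1$, the power is at least $1-10\gamma$.

The product chain is reversible for $Q$. Apply (D.1) with $p=\{t_0/(2et)\}^2$, which is at least $2$ for small $h_0$. By Markov's inequality, the size is at most
$$(2\sqrt p\,t/t_0)^p=e^{-p}=\exp(-c/h^2).\qquad∎$$

## E Proof of Theorem 4

If $|\xi|/R\to\infty$, Lemma 2 gives $\hat s-s=O_P(R/|\xi|)$. The errors in $\bar M$ and $\hat v$ are $O_P(\varepsilon)$, and $\varepsilon\le C\rho R/|\xi|$ by (A.2). The derivatives of $F$ computed in Lemma 1 then give $\hat\delta-\delta=O_P(\rho R/|\xi|)$. The bound for $\hat\kappa$ follows from (A.1) and Lemma 2.

If $n^{1/4}|\xi|\to\infty$, then $|\xi|/R\to\infty$ by (A.2). Consistency follows because $\bar d\le\kappa$ and $R\le Cr=o(\kappa)$. ∎

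## F Proofs of the corollaries

### F.1 Proof of Corollary 1

By Theorem 2(i) and (2.2), it suffices to find a test with both error probabilities at most $\exp(-cN\rho)$.

(a) Split the vertices into two halves. Mark a vertex of the first half if more than $\Delta$ of its pairs with the second half have $D_e=1$. The marks are independent. Under $Q_\omega$ each has probability at least a constant $p_0>0$. Under $P_\omega$ a mark requires a non-edge to be recorded twice, so it has probability at most $n\alpha^2=o(1)$. Reject when the marked fraction exceeds $p_0/2$, and apply Hoeffding's inequality.

(b) For each $\mathcal U$, the statistic $\sum_{e\subset\mathcal U}(M_e-\bar M)$ is a linear combination of the $M_e$ with coefficients in $[-1,1]$ and variance $O(N\rho)$. Its mean is zero under $Q_\omega$. Under $P_\omega$, for some $\mathcal U$ its mean has absolute value at least $c_0^2\varepsilon_0N\rho$. Reject if any of these statistics exceeds half that number in absolute value. By Bernstein's inequality, both errors are at most $2^{n+1}\exp(-cN\rho)$. This suffices because $n\rho\to\infty$. ∎

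### F.2 Proof of Corollary 2

On $\Omega^\circ$ we have $q-m\ge4c_0^2$. Reject if the average of $M_e$ inside some $k$-set exceeds $\bar M+2c_0^2$. By Hoeffding's inequality, both errors are at most $2n^k\exp(-ck^2)\le\exp(-c'k^2)$. Here $\bar d\asymp n$ and $r\le C$. So Theorems 1 and 2(i), the latter applied with $\gamma/2$, give the positive claims in (a).

For the lower bound, restrict to $\alpha=\beta=1/4$ and to graphs with $\lfloor N/2\rfloor$ edges. The graph $G(n,\delta)$ has exactly this many edges with probability at least $1/(N+1)$. Given that event, a specified $k$-set is a clique with probability at least $5^{-k^2}$. So any test of power $1-10\gamma$ on these graphs has size at least $\exp(-Ck^2)$, at any noise level.

Suppose that length $h\bar d$ is attainable, and put $h'=\max(h,C/n)$. Either $h'>h_0$, or Theorem 3 with $\lambda=1/2$ gives $\exp(-c/h'^2)\ge\exp(-Ck^2)$. In both cases $h'\ge c/k$. Since $k=o(n)$, it follows that $h\ge c/k$.

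For (b), generate two replicates of the input graph with $\alpha=\beta=1/4$, and apply the test of Section B. A graph with a planted clique gives a member of $\mathcal C$ with probability tending to one. ∎

### F.3 Proof of Corollary 3

We use the hypothesis testing theorem of Lelarge et al. (2015). Consider the symmetric two-block model in which a pair carries an edge with label $j$ with probability $a_j/n$ within blocks and $b_j/n$ between them. Compare it with the labeled Erdős–Rényi graph with the averaged probabilities. *The two laws are asymptotically singular if $\sum_j(a_j-b_j)^2/\{2(a_j+b_j)\}>1$, and mutually contiguous if this sum is less than $1$.*

Let $P^*$ be the law of $Z$ under the block model. Let $Q^*$ be its law under $G(n,\delta^*)$, where $\delta^*=(a+b)/(2n)$. Up to errors $O(n^{-2})$ in the pair probabilities, these are the two labeled models with
$$a_1=2q\beta a+2\nu,\qquad b_1=2q\beta b+2\nu,\qquad a_2=q^2a,\qquad b_2=q^2b .$$
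The errors contribute squared Hellinger distance $O(Nn^{-3})=o(1)$, and the sum in the cited theorem equals $\tau$.

If $|\delta-\delta^*|\le xn^{-3/2}$ with $x=o(\sqrt n)$, a pairwise calculation bounds both $\chi^2$ divergences between $Q_\omega$ and $Q^*$ by $\exp(Cx^2)$. Under the block model, $\delta-\delta^*=O_P(n^{-3/2})$.

Suppose that $\tau>1$. Choose tests with $P^*\varphi\to1$ and $Q^*\varphi\to0$. Keep the graphs for which
$$P_\omega\varphi\ge1-(1-P^*\varphi)^{1/2}\qquad\text{and}\qquad|\delta-\delta^*|\le x_nn^{-3/2},$$
where $x_n\to\infty$ sufficiently slowly. These graphs have probability tending to one. On them $Q_\omega\varphi\to0$ uniformly, by Cauchy–Schwarz. So Theorem 1 applies.

Suppose that $\tau<1$ and that two replicates suffice on a set of probability tending to one. Theorem 1 gives tests with $P^*\varphi\to1$ and $Q_\omega\varphi\to0$ on that set. The set contains a graph with $\delta-\delta^*=O(n^{-3/2})$, so $Q^*\varphi\to0$. This contradicts contiguity. ∎
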